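\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\oP}{o_P(1)}
\begin{document}

\title{\bf The maximal mutual information of a layered neural network
with local learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layered feedforward network stores an extensive number of independent
patterns drawn from a fixed distribution on $Q$ letters. Each synapse may
hold any function of the pattern entries at its two ends that does not
depend on the order of the patterns. Each neuron may apply any rule to its
synapses and inputs in order to select one of $K$ states. In the limit of
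wide layers, the largest mutual information between a neuron and the
retrieved pattern is determined exactly, for every fixed $K$ and depth. It
is given by a recurrence relation for a single scalar, and it is approached
by $(Q-1)^2$ Hebbian couplings with linear summation. A sharp critical
capacity follows for the whole class, with an explicit formula as
$K\to\infty$. Below it, deep retrieval from a memoryless cue is possible
precisely when the $\chi^2$-information of the cue reaches a positive
threshold. For uniform three-state patterns and loading at most $1/2$, the
optimal network recovers most of the signs from a cue that shows only the
active sites, which the Blume-Emery-Griffiths network cannot do.
\end{abstract}

\section{Introduction}

Layered feedforward networks are among the few associative memories whose
dynamics can be followed exactly at extensive loading \cite{DKM}. This makes
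them a natural place to ask which network is the best one. It was proposed
in \cite{DK,BV} to let the mutual information between neurons and patterns
decide. Expanding this quantity about independence leads to the Hopfield
model for two-state neurons and to a Blume-Emery-Griffiths (BEG) model for
three-state neurons. Boll\'e, Erichsen and Theumann \cite{BET} solved the
layered BEG network. They found that it improves on the three-state Ising
network at intermediate activity, and that it has a phase in which the
active sites of a pattern are retrieved without their signs. However, the
expansion only suggests a model. It does not compare that model with all
its competitors, nor does it give the value of the optimum.

Earlier optimality results concern parts of the problem. The covariance rule
maximizes the signal-to-noise ratio among additive rules in one step of
retrieval \cite{DW}. Knoblauch \cite{Kn} derived the best rule based on
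coincidence counters, for one step and under a naive Bayes assumption, and
such rules have recently been compared by simulation \cite{LKRH}. For two
steps of a Hopfield-like network, Meilijson and Ruppin \cite{MR} found that
the best transfer function is a non-monotonic ``slanted sigmoid''. For
layered networks the threshold has been optimized in \cite{BM}. On the other
hand, correlations between synapses can make nonlinear dendritic processing
useful in recall \cite{SDL}, so linear summation cannot be taken for
granted. Closest in spirit to our result is the bound of Celentano,
Montanari and Wu \cite{CMW} for first-order estimation algorithms, where
multiplication by a given random matrix is part of the definition of the
class. We know of no earlier exact optimum at extensive loading in which the
learning rule, the processing of the inputs and the depth are all arbitrary.

Here we find that optimum for local, order-independent learning and neurons
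with a fixed number of states. The networks that approach it have familiar
ingredients: couplings of the Potts-Hebb type \cite{Ka,SKC} and a quantized
vector version of the slanted sigmoid. The main work is to prove that
nothing else does better. Averaging over the symmetric group shows that only
the Hebbian part of a synapse is informative. We then show that all the
inputs of a neuron can be replaced by one Gaussian field, and that the
crosstalk in this field is passed on to the next layer at an unavoidable
cost.

The paper is organized as follows. Section 2 defines the class of networks.
Section 3 states the optimal recurrence relation and constructs networks that
follow it. Section 4 proves the matching upper bound. Section 5 derives the
critical capacity and the basin of attraction, and returns to three-state
patterns. Section 6 contains concluding remarks.

\section{The Model}

Let $\pi$ be a fixed distribution with full support on a set $\cS$ of
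$Q\ge2$ letters, and put $d=Q-1$. Each layer $t=1,2,\dots$ has $N$ neurons.
There are $p$ patterns, with $p/N\to\alpha\in(0,\infty)$, and their entries
$\xi_i^{\mu,t}$ are independent with law $\pi$. We call
$\xi_i^t=(\xi_i^{\mu,t})_{\mu\le p}\in\cS^p$ the \emph{row} of neuron $i$ on
layer $t$. Fix $\phi:\cS\to\R^d$ with mean zero and identity covariance under
$\pi$. For the three-state patterns of \cite{BET}, with $\pi(\pm1)=a/2$ and
$\pi(0)=1-a$, we take
\begin{equation}
\phi(\xi)=\Big(\frac{\xi}{\sqrt a},\ \frac{\xi^2-a}{\sqrt{a(1-a)}}\Big).
\label{phi}
\end{equation}

Suppose that a synapse sees only the rows $x,x'$ at its two ends, and that
its value does not depend on the order of the patterns. Then it is a function
of the $Q\times Q$ coincidence table
\begin{equation}
C(x,x')_{uv}=\#\{\mu:\ x^\mu=u,\ x'^\mu=v\}.
\end{equation}
We let the synapse keep the whole table. For fixed $K\ge2$, a \emph{local
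$K$-state network} is any dynamics
\begin{equation}
\sigma_i^{t+1}=F_i^t\Big((\sigma_j^t)_{j\le N},\
\big(C(\xi_i^{t+1},\xi_j^t)\big)_{j\le N},\ \omega_i^{t+1}\Big)
\in\{1,\dots,K\}.
\label{dyn}
\end{equation}
The $\omega_i^{t+1}$ are independent noise variables. The $F_i^t$ are
arbitrary measurable functions, chosen before the patterns are drawn, and
they may depend on $N$. This includes the Ising, BEG and Potts networks at
any temperature, clipped and Bayesian learning rules, thresholds controlled
by the activity of the previous layer, and arbitrary dendritic
nonlinearities. Both restrictions have a purpose. Without order independence
a real-valued synapse could store the two rows, and without a bound on $K$ a
neuron could forward all its synapses.

A network is \emph{Hebbian} if neuron $i$ uses its inputs only through the
field
\begin{equation}
h_i^{t+1}=\sum_j J_{ij}^t f_j^t(\sigma_j^t),\qquad
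J_{ij}^t=\frac1N\sum_\mu\phi(\xi_i^{\mu,t+1})\,\phi(\xi_j^{\mu,t})^T,
\label{hebb}
\end{equation}
where the functions $f_j^t$ take values in $\R^d$. With the choice
(\ref{phi}), the two diagonal entries of $J_{ij}^t$ are the two BEG couplings,
up to normalization.

The first layer carries a cue for pattern $1$: each $\sigma_j^1$ is obtained
from $\xi_j^{1,1}$ through a fixed memoryless channel with finitely many
outputs. The $\chi^2$-information of the cue is
\begin{equation}
\gamma=\E\big|\E[\phi(\xi_j^{1,1})\mid\sigma_j^1]\big|^2\le d,
\end{equation}
with equality for a perfect cue. We assume $\gamma>0$. The quantity to be
determined is
\begin{equation}
\cI_{N,K}^t=\sup\ \frac1N\sum_i I(\xi_i^{1,t};\sigma_i^t),
\label{opt}
\end{equation}
where $I$ is the mutual information in nats and the supremum runs over all
local $K$-state networks.

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$
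is the corresponding inner product, and $\oP$ denotes a quantity that tends
to zero in probability as $N\to\infty$. The sign $\lesssim$ hides a constant
independent of $N$.

\section{Dynamics: The Optimal Recurrence Relation}

Consider the Gaussian field
\begin{equation}
y=\sqrt s\,\phi(\xi)+z,
\label{gauss}
\end{equation}
where $\xi$ has law $\pi$ and $z$ is an independent standard Gaussian vector
in $\R^d$. A \emph{$K$-state channel} produces $\sigma\in\{1,\dots,K\}$ from
$y$ and independent noise. Taking suprema over these channels, define
\begin{equation}
I_K(s)=\sup I(\xi;\sigma),\qquad
G_K(s,c)=\sup\E\big|\E[\phi(\xi)-cz\mid\sigma]\big|^2,
\end{equation}
and
\begin{equation}
\Psi_K(s)=\min_{c\in\R}\Big\{c^2+\frac{G_K(s,c)}{\alpha}\Big\}.
\label{Psi}
\end{equation}

\begin{theorem}\label{main}
Fix $\pi$, $\alpha$, $K$ and the cue channel, and let
\begin{equation}
s_1=\gamma/\alpha,\qquad s_{t+1}=\Psi_K(s_t).
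\label{rec}
\end{equation}
Then, for every fixed $t\ge1$,
\begin{equation}
\lim_{N\to\infty}\cI_{N,K}^{t+1}=I_K(s_t).
\label{value}
\end{equation}
The limit is the same if the supremum (\ref{opt}) is restricted to Hebbian
networks. Moreover, if $\bar s_k$ is the sequence (\ref{rec}) for $\gamma=d$,
then for every $k\ge1$
\begin{equation}
\limsup_{N\to\infty}\ \sup_{t\ge k}\ \cI_{N,K}^{t+1}\le I_K(\bar s_k).
\label{uniform}
\end{equation}
\end{theorem}

In this section we prove the lower bound in (\ref{value}). A \emph{design} is
a finite mixture of pairs, each consisting of a $K$-state channel and a map
$f:\{1,\dots,K\}\to\R^d$. Its overlap, susceptibility and activity are
\begin{equation}
m=\E\,f(\sigma)\cdot\phi(\xi),\qquad \chi=\E\,f(\sigma)\cdot z,\qquad
q=\E|f(\sigma)|^2,
\end{equation}
where the averages include the mixture.

\begin{lemma}\label{dual}
The functions $I_K$ and $\Psi_K$ are continuous and nondecreasing on
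$[0,\infty)$ and vanish only at $0$. Furthermore $\Psi_K\le d/\alpha$, and
\begin{equation}
\Psi_K(s)=\sup_{\text{designs with }q>0}\ \frac{m^2}{\alpha q+\chi^2}.
\label{primal}
\end{equation}
\end{lemma}

\begin{proof}
The choice $c=0$ gives $\Psi_K\le d/\alpha$, so only $c^2\le d/\alpha$ matters
in (\ref{Psi}). Completing the square in $f$ gives
$G_K(s,c)/\alpha=\sup(2m-2c\chi-\alpha q)$. The triples $(m,\chi,q)$ form a
convex set containing $0$, and on it $2m-\alpha q\le d/\alpha$. Take
$L^2>d/\alpha$. The function $c^2+2m-2c\chi-\alpha q$ is convex in
$c\in[-L,L]$ and affine in the triple, so the minimax theorem allows us to
minimize over $c$ first. The minimum is $2m-\chi^2-\alpha q$ if $|\chi|\le L$.
Otherwise both it and this expression are negative. Hence
$\Psi_K=\sup(2m-\chi^2-\alpha q)$, and optimizing the scale of $f$ gives
(\ref{primal}).

If $s<s'$, a field with parameter $s$ is obtained from one with parameter
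$s'$ by multiplying by $\sqrt{s/s'}$ and adding independent Gaussian noise.
Composing a design with this operation preserves $m$, $q$ and $I(\xi;\sigma)$,
and multiplies $\chi$ by $\sqrt{s/s'}$. This proves monotonicity.

The law of $(\xi,y)$ is continuous in $s$ in total variation, and
$\zeta=\phi(\xi)-cz=(1+c\sqrt s)\phi(\xi)-cy$ has locally bounded fourth
moments. So $\Pb(\xi=u,\sigma=k)$ and $\E[\zeta;\sigma=k]$ are continuous in
$(s,c)$, uniformly over channels. Since
$|\E[\zeta;\sigma=k]|^2/\Pb(\sigma=k)\lesssim\Pb(\sigma=k)^{1/2}$, the
functions $I_K$, $G_K$ and $\Psi_K$ are continuous. Finally,
$I_K(0)=G_K(0,0)=0$, while for $s>0$ the sign of a coordinate of $y$ is
correlated with $\phi(\xi)$.
\end{proof}

The following fact will be used for both bounds.

\begin{lemma}\label{sum}
Let $u_1,\dots,u_N$ be independent centered vectors in $\R^p$ such that
$\sum_j(\operatorname{ess\,sup}\|u_j\|_\infty)^2\lesssim1/p$ and
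$\sum_j\|\operatorname{Cov}u_j\|_{\rm op}\to0$. Then
$\|\sum_ju_j\|_\infty=\oP$, and for deterministic $v$ of bounded norm
\[
\Big\|v+\sum_ju_j\Big\|^2=\|v\|^2+\sum_j\|u_j\|^2+\oP.
\]
\end{lemma}

\begin{proof}
The first claim follows from Hoeffding's inequality and a union bound. Put
$\Gamma_j=\operatorname{Cov}u_j$, so that
$\sum_j\operatorname{tr}\Gamma_j\lesssim1$. The sums $\sum_jv\cdot u_j$ and
$\sum_{j<k}u_j\cdot u_k$ are centered. Their variances are
$\sum_jv^T\Gamma_jv$ and $\sum_{j<k}\operatorname{tr}\Gamma_j\Gamma_k$, and
both tend to zero.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
This is the signal-to-noise analysis of \cite{DKM}. The field (\ref{hebb})
equals
\[
h_i^{t+1}=\sum_\mu m^{\mu,t}\phi(\xi_i^{\mu,t+1}),\qquad
m^{\mu,t}=\frac1N\sum_jf_j^t(\sigma_j^t)\cdot\phi(\xi_j^{\mu,t}).
\]
Say that layer $t$ \emph{realizes} $s$ if, in probability,
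\begin{equation}
m^{1,t}\to\sqrt s,\qquad \sum_{\mu>1}(m^{\mu,t})^2\to1,\qquad
\max_{\mu>1}|m^{\mu,t}|\to0 .
\label{realize}
\end{equation}
Assume this and condition on the first $t$ layers. The neurons of layer $t+1$
are then independent, and by the central limit theorem
$(\xi_i^{1,t+1},h_i^{t+1})$ converges in law to the pair $(\xi,y)$ of
(\ref{gauss}).

Take a design with $m>0$. Adding a small independent Gaussian noise to the
input of each channel changes $(m,\chi,q)$ arbitrarily little. We may
therefore assume that the transition probabilities, and hence
$\bar f(y)=\E[f(\sigma)\mid y]$, have bounded derivatives of first and second
order. Divide layer $t+1$ into groups in the proportions of the mixture, and
apply the channels to the fields. Then $m^{1,t+1}\to m$.

For $\mu>1$, expand $\bar f$ in the term $m^{\mu,t}\phi(\xi_i^{\mu,t+1})$ of
the field and use $\E\operatorname{div}\bar f(y)=\E\,\bar f(y)\cdot z$. This
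shows that the conditional mean of $m^{\mu,t+1}$ is $(\chi+\oP)m^{\mu,t}$,
uniformly in $\mu$. Let $u_i$ be the centered version of the vector
$N^{-1}\big(f_i(\sigma_i)\cdot\phi(\xi_i^{\mu,t+1})\big)_{\mu>1}$. Its entries
are $O(1/N)$. Since the coordinates of the $\phi(\xi_i^{\mu,t+1})$ are
orthonormal, its covariance has norm $O(N^{-2})$ and the subtracted mean has
length $O(1/N)$. The law of large numbers gives
$\sum_i\|u_i\|^2\to\alpha q$. By Lemma \ref{sum},
\[
\sum_{\mu>1}(m^{\mu,t+1})^2\to\alpha q+\chi^2,\qquad
\max_{\mu>1}|m^{\mu,t+1}|\to0 .
\]
After rescaling $f$, layer $t+1$ realizes $m^2/(\alpha q+\chi^2)$.

On the first layer take $f(\sigma)=\E[\phi(\xi)\mid\sigma]$. The same
computation applies with $m=q=\gamma$ and $\chi=0$, so after rescaling this
layer realizes $\gamma/\alpha$. By Lemma \ref{dual} and induction, layer $t$
can realize values arbitrarily close to $s_t$. On layer $t+1$ we use a channel
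that nearly attains $I_K$.
\end{proof}

\section{Dynamics: Arbitrary Local Networks}

We now prove the upper bounds. A network (\ref{dyn}) has no fields or
overlaps, so we first need a quantity to take the place of (\ref{realize}).

The \emph{type} $\tau$ of a row is its empirical distribution, and a
\emph{slice} is the set of all rows of one type. A type is \emph{typical} if
$|\tau-\pi|\le p^{-1/3}$. With probability $1-o(1)$, all rows of a given layer
are typical. Let $\bar\phi_\tau$ and $\Sigma_\tau$ be the mean and covariance
of $\phi$ under $\tau$. For $x$ of typical type $\tau$, let $\Phi(x)$ be the
$p\times d$ matrix with rows
\[
\sqrt{n/p}\;\Sigma_\tau^{-1/2}\big(\phi(x^\mu)-\bar\phi_\tau\big)
=\phi(x^\mu)+O(p^{-1/3}),\qquad n=p-1 .
\]
Its columns sum to zero, and $\Phi^T\Phi=nI$. For other rows put $\Phi=0$. A
function on a slice is \emph{linear} if it has the form
$\operatorname{tr}D\Phi(x)$, where $D$ is a $d\times p$ matrix with zero row
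sums. By exchangeability, its $L^2$ norm under the uniform law is $\|D\|$.

Let $\cW_t$ be generated by all patterns and all noise on the first $t$
layers. Let $\cV_t$ be generated by $\cW_{t-1}$ and the types $\tau_j$ and
states $\sigma_j^t$ on layer $t$. Given $\cW_{t-1}$, the pairs
$(\xi_j^t,\sigma_j^t)$ are independent and $\xi_j^t$ has law $\pi^{\otimes p}$.
Hence, given $\cV_t$, the rows $x_j=\xi_j^t$ are independent. The conditional
law $\nu_j$ of $x_j$ has a density $\rho_j$ with respect to the uniform law on
its slice, and
\begin{equation}
\rho_j\le M_j:=\frac1{\Pb(\sigma_j^t\mid\cW_{t-1},\tau_j)},\qquad
\E M_j\le K .
\label{M}
\end{equation}
(For $t=1$, replace $K$ by the number of outputs of the cue.) Put
\begin{equation}
X_j=\Phi(x_j)^T/\sqrt n,\qquad A_j=\E[X_j\mid\cV_t],
\end{equation}
and stack these blocks into $Nd\times p$ matrices $X$ and $A$. Both have zero
row sums. Let $e_\mu$ be the standard basis of $\R^p$.

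We say that layer $t$ has \emph{level at most $s$} if there is a
$\cV_t$-measurable vector $b\in\R^p$ with
\begin{equation}
\sum_\mu b^\mu=0,\qquad \|b\|_\infty=\oP,\qquad
\|b\|^2+\|A(e_1-b)\|^2\le s+\oP .
\label{level}
\end{equation}
The vector $b$ describes how the crosstalk of many other patterns can imitate
the signal of pattern $1$. We shall show that level at most $s$ on one layer
implies level at most $\Psi_K(s)$ on the next.

The first lemma is the reason why the Hebb rule is sufficient.

\begin{lemma}\label{rep}
Fix two typical slices. Let $x$ be uniform on the first, and consider
functions on the second with the uniform law. Let $P_x$ be conditional
expectation given $C(x,\cdot)$, and let $\Pi$ be the orthogonal projection
onto the linear functions. If $g$ has mean zero, then
\[
\E\|P_x\Pi g\|_2^2\lesssim\frac{\|\Pi g\|_2^2}{p},\qquad
\E\|P_x(g-\Pi g)\|_2^2\lesssim\frac{\|g\|_2^2}{p^2},\qquad
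\|\Pi g\|_4\lesssim\|\Pi g\|_2 .
\]
\end{lemma}

\begin{proof}
We use standard facts about the symmetric group $S_p$ \cite[Lecture 4]{FH}.
Its irreducible representations are indexed by partitions $\lambda$, and
$\dim\lambda$ is the number of standard tableaux of shape $\lambda$. By
Young's rule, the multiplicity of $\lambda$ in the functions on a slice is the
number of semistandard tableaux of shape $\lambda$ whose content is given by
the letter counts. This is also the dimension of the subspace of $\lambda$
fixed by the stabilizer of a point of the slice. Only shapes with at most $Q$
rows occur. The trivial shape occurs once, and $(p-1,1)$ occurs $d$ times, so
its isotypic component is the space of linear functions.

The level sets of $C(x,\cdot)$ are the orbits of the stabilizer of $x$, so
$P_x$ is the average over this subgroup. Therefore $\E P_x$ is central in the
group algebra. Taking traces, it acts on $\lambda$ as the scalar
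$\kappa_\lambda/\dim\lambda$, where $\kappa_\lambda$ is the multiplicity for
the first slice. For $\lambda=(p-1,1)$ the scalar is $d/(p-1)$. As $P_x$ is an
orthogonal projection, this gives the first bound.

For the second we need $\kappa_\lambda/\dim\lambda\lesssim p^{-2}$ when
$k=p-\lambda_1\ge2$. A semistandard tableau of given content is determined by
the number of each letter in each row below the first, so
$\kappa_\lambda\le(k+1)^{Q^2}$. If $k\le p/3$, then
$\dim\lambda\ge\binom{p-k}{k}$: start the first row with $1,\dots,k$ and choose
freely which $k$ of the other numbers go below it. This suffices for
$k\le Q^2+2$, and for larger $k\le p/3$ it gives
$\dim\lambda\gtrsim p^{Q^2+2}$. If $k>p/3$, use the formula
$\dim\lambda=p!\prod_{i<j}(l_i-l_j)/\prod_il_i!$ with $l_i=\lambda_i+Q-i$. It
gives $\dim\lambda\ge(p+Q)^{-Q^2}\binom p{\lambda_1}$, which is exponentially
large because $p/Q\le\lambda_1<2p/3$.

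Finally, a linear function is a bounded combination of at most $dQ$ sums
$\sum_{\mu:\,x'^\mu=u}D_{\beta\mu}$. Each is the sum of a sample without
replacement from a centered population. Its fourth moment is at most the one
for sampling with replacement \cite[Theorem 4]{H63}, which is at most
$4\|D\|^4$.
\end{proof}

In Lemmas \ref{lan}--\ref{one} we condition on $\cV_t$. Thus the $\nu_j$ form
a deterministic sequence of families of laws on typical slices, and we assume
\begin{equation}
\sum_jM_j\lesssim p .
\label{regular}
\end{equation}
Write $\bx=(x_1,\dots,x_N)$. Let $x$, with law $\pi^{\otimes p}$ and
independent of $\bx$, be the row of a neuron on the next layer, and let $\tau$
be its type. This neuron observes $C=(C_j)_{j\le N}$, where $C_j=C(x,x_j)$.
The tables determine $\tau$ and the Hebbian matrices $H=X\Phi(x)$. We put
$\theta=A\Phi(x)$ and write $H_j,\theta_j$ for the $d\times d$ blocks.

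For a linear function $g$ of norm one and any $f$, Lemma \ref{rep} gives
$|\E_{\nu_j}fg|\le\|f\|_{L^2(\nu_j)}(M_j\|g\|_4^4)^{1/4}
\lesssim M_j^{1/4}\|f\|_{L^2(\nu_j)}$. Also
$\Pi\rho_j=\sqrt n\operatorname{tr}A_j\Phi$. Hence
\begin{equation}
\|\Pi(\rho_jf)\|_2^2\lesssim\sqrt{M_j}\,\|f\|^2_{L^2(\nu_j)},\qquad
\|A_j\|^2\lesssim\frac{\sqrt{M_j}}p,\qquad \|A\|\lesssim1 .
\label{Abound}
\end{equation}

Let $\Pb_0$ be the reference law under which the $x_j$ are instead uniform on
their slices. Under $\Pb_0$, the tables are independent of $x$ given $\tau$.
Given a typical $x$, the entries of $H$ are then centered and orthonormal. The
density of the true law of $(x,C)$ with respect to $\Pb_0$ is
$\Lambda=\prod_jL_j$, where $L_j=(P_x\rho_j)(x_j)$. The next lemma is a local
asymptotic expansion in the sense of Le Cam \cite{LY}.

\begin{lemma}\label{lan}
Under $\Pb_0$, the sequence $\Lambda$ is uniformly integrable and
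\[
\ln\Lambda=\langle\theta,H\rangle-\tfrac12\|\theta\|^2+\oP .
\]
\end{lemma}

\begin{proof}
We may take $x$ uniform on a typical slice. Averaging a vector in $\R^p$ over
the level sets of $x$ projects it onto the span of the constants and the
columns of $\Phi(x)$. Thus $P_x\Phi(x_j)=\Phi(x)\Phi(x)^T\Phi(x_j)/n$, and
\[
L_j=1+\ell_j+\ell_j',\qquad \ell_j=P_x\Pi\rho_j=\langle\theta_j,H_j\rangle .
\]
Now $\ell_j$ is linear in $x_j$ with norm $\|\theta_j\|$, the entries of
$\theta_j$ are linear in $x$, and $\|\rho_j\|_2^2\le M_j$. By Lemma \ref{rep}
and (\ref{Abound}),
\begin{equation}
\E_0\ell_j^4+\E_0\ell_j'^2\lesssim M_j/p^2 .
\label{small}
\end{equation}
The sum of these bounds is $O(1/p)$. Given $x$, the pairs $(\ell_j,\ell_j')$
are independent and centered. Consequently $\sum\ell_j'$, $\sum\ell_j'^2$,
$\sum\ell_j^2-\|\theta\|^2$ and $\max|L_j-1|$ are all $\oP$, while
$\E\|\theta\|^2=d\|A\|^2\lesssim1$. Expanding the logarithm proves the formula.
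Moreover $\E_0[\Lambda\mid x]=1$, and
$\E_0[\Lambda^2\mid x]\le\exp\sum_j\E_0[(L_j-1)^2\mid x]$ is bounded in
probability. This gives uniform integrability.
\end{proof}

Next we show that knowing the presynaptic rows does not change the meaning of
a neuron's output. The proof adapts the tensorization of maximal correlation
\cite{Wi}.

\begin{lemma}\label{dec}
Let $x$ be uniform on a typical slice. If $F$ is a function of $(x,C)$ with
$|F|\le1$, then under the true law
$\operatorname{Var}\E[F\mid\bx]\lesssim p^{-1/2}$.
\end{lemma}

\begin{proof}
Put $B=\E[F\mid\bx]-\E F$. Then $\|B\|_2^2=\E FB\le\E|\E[B\mid x,C]|$, so it
suffices to bound the last expression by $O(p^{-1/4})\|B\|_2$.

Let $E_j=\{L_j\ge1/2\}$. By (\ref{small}),
$\Pb(E_j^c)\le\Pb_0(E_j^c)\lesssim M_j/p^2$. If $f$ is centered under $\nu_j$,
then $\E[f(x_j)\mid x,C_j]=P_x(\rho_jf)/L_j$. Lemma \ref{rep}, (\ref{Abound})
and $M_j\lesssim p$ give
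\begin{equation}
\E\big[\E[f(x_j)\mid x,C_j]^2;E_j\big]\le2\,\E\|P_x(\rho_jf)\|_2^2
\lesssim p^{-1/2}\|f\|^2_{L^2(\nu_j)} .
\label{contract}
\end{equation}

Write $B=\sum_jB_j$ as a sum of martingale differences along $x_1,\dots,x_N$,
and put $T_j=\E[B_j\mid x,C]$. Given $x$, the $T_j$ are martingale differences
along $C_1,\dots,C_N$. Apply (\ref{contract}) to $B_j$ with
$x_1,\dots,x_{j-1}$ fixed, and then use Jensen's inequality. This gives
$\E[T_j^2;E_j]\lesssim p^{-1/2}\|B_j\|_2^2$. By Cauchy-Schwarz,
\[
\sum_j\E[|T_j|;E_j^c]\le\Big(\sum_j\Pb(E_j^c)\Big)^{1/2}\|B\|_2
\lesssim p^{-1/2}\|B\|_2 .
\]
Given $x,C_1,\dots,C_{j-1}$, the variables $T_j1_{E_j}$ and $T_j1_{E_j^c}$ have
opposite means. Centering the former and using orthogonality, we obtain
\[
\E\Big|\sum_jT_j\Big|\le\Big(\sum_j\E[T_j^2;E_j]\Big)^{1/2}
+2\sum_j\E[|T_j|;E_j^c]\lesssim p^{-1/4}\|B\|_2 . \qedhere
\]
\end{proof}

We can now replace the tables by a Gaussian field. Let
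$g_u(y)\propto\pi(u)\exp\big(\sqrt s\,y\cdot\phi(u)-s|\phi(u)|^2/2\big)$ be the
posterior probability of $\xi=u$ in (\ref{gauss}).

\begin{lemma}\label{field}
Let $s>0$, and suppose that (\ref{level}) holds for deterministic vectors $b$.
Then there are side information $\eta$, with $(x,\eta)$ independent of $\bx$,
and a function $y$ of $(\eta,C)$ such that
\begin{align}
\Pb(x^1=u\mid\eta,C)&=g_u(y)+\oP, \label{post}\\
y&=\sqrt s\,\phi(x^1)+\Phi(x)^Tw+\lambda z_0+\oP . \label{decomp}
\end{align}
Here $z_0$ is standard Gaussian and independent of $(x,\bx)$, and
$\lambda\in[0,1]$ is deterministic. The vector $w\in\R^p$ is a function of
$\bx$ with zero sum, and it satisfies $\|w\|\le2$, $\|w\|_\infty=\oP$ and
$\|w\|^2+\lambda^2=1+\oP$.
\end{lemma}

\begin{proof}
\emph{The side information.} Let $R\subset\{2,\dots,p\}$ consist of the
$\lceil p^{3/4}\rceil$ indices with the smallest values of
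$(b^\mu)^2+\|Ae_\mu\|^2$. The sum of these values over $R$ is $o(1)$. Let
$U=\{2,\dots,p\}\setminus R$. Set $b$ equal to zero outside $U$ and subtract
its mean on $U$. This changes $b$ by $o(1)$ in norm and preserves
(\ref{level}). Put
\[
r=A(e_1-b),\qquad S=\|b\|^2+\|r\|^2,\qquad \lambda^2=\max(0,1-S/s),
\]
so that $S+\lambda^2s=s+o(1)$.

Given $x^1=u$, couple each $x^\mu$, $\mu\in U$, maximally to a letter
$\tilde x^\mu$ with law $\pi(v)\big(1+b^\mu\phi(u)\cdot\phi(v)\big)$,
independently for different $\mu$. Then
\begin{equation}
\Pb(\tilde x^\mu\ne x^\mu\mid x^1)\lesssim|b^\mu|,\qquad
\E[\phi(\tilde x^\mu)\mid x^1]=b^\mu\phi(x^1).
\label{couple}
\end{equation}
We take $\eta=(\tilde x,y_0)$, where $y_0=\lambda\sqrt s\,\phi(x^1)+z_0$. Let
$\tilde\Phi$ have rows $\phi(\tilde x^\mu)$ on $U$ and zero elsewhere, and
define $y$ by
\begin{equation}
\sqrt s\,y=\tilde\Phi^Tb+(H-A\tilde\Phi)^Tr+\lambda\sqrt s\,y_0 .
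\label{ydef}
\end{equation}

\emph{Proof of (\ref{decomp}).} Let $D$ be either $A$ or $b^T$. It has zero row
sums and bounded norm, so $D\Phi(x)=\sum_\mu De_\mu\phi(x^\mu)^T+\oP$. The
terms with $\mu\in R$ contribute $\oP$. By (\ref{couple}), given $x^1$ the sum
$\sum_{\mu\in U}De_\mu(\phi(x^\mu)-\phi(\tilde x^\mu))^T$ has mean
$-Db\,\phi(x^1)^T$ and total variance $O(\|b\|_\infty\|D\|^2)$. Therefore
\begin{equation}
\begin{aligned}
\theta&=A\tilde\Phi+r\,\phi(x^1)^T+\oP,\\
\Phi(x)^Tb&=\tilde\Phi^Tb-\|b\|^2\phi(x^1)+\oP,
\end{aligned}
\label{theta}
\end{equation}
with errors measured in norm. Substitution in (\ref{ydef}) gives
(\ref{decomp}) with
\[
\sqrt s\,w=b+\sum_ju_j,\qquad u_j=(X_j-A_j)^Tr_j,
\]
where $r_j\in\R^d$ is the $j$th block of $r$. We have
$\|u_j\|_\infty\lesssim|r_j|/\sqrt p$. The fourth moment bound gives, as in
(\ref{Abound}),
$\|\operatorname{Cov}u_j\|_{\rm op}\lesssim|r_j|^2\sqrt{M_j}/p
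\lesssim|r_j|^2p^{-1/2}$. Moreover $\|X_j^Tr_j\|=|r_j|$ and
$\|A_j\|\lesssim p^{-1/4}$, so $\sum\|u_j\|^2=\|r\|^2+o(1)$. Lemma \ref{sum}
gives $\|w\|_\infty=\oP$ and $s\|w\|^2=S+\oP$. On the event $\|w\|>2$, whose
probability tends to zero, we replace $w$ by $0$.

\emph{The posterior given $\tilde x$ and $\tau$.} Expanding the logarithm of
$\prod_\mu(1+b^\mu\phi(u)\cdot\phi(\tilde x^\mu))$ and using
$\|b\|_\infty\to0$ gives
\begin{equation}
\Pb(x^1=u\mid\tilde x)\propto\pi(u)\exp\Big(\phi(u)\cdot\tilde\Phi^Tb
-\tfrac12\|b\|^2|\phi(u)|^2+\oP\Big).
\label{prior}
\end{equation}
The exponent is bounded in probability.

We claim that (\ref{prior}) remains true if we also condition on $\tau$. This
is the purpose of the set $R$. The letter counts of $x$ minus those of
$\tilde x$ equal the letter counts of $(x^\mu)_{\mu\in R}$ plus a vector
$\Delta$. The counts on $R$ are multinomial and independent of
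$(x^1,\tilde x,\Delta)$. The entries of $\Delta$ sum to one. Given $x^1$, it
has mean $O(1)$ because $\sum b^\mu=0$, and variance
$O(\sum|b^\mu|)=O(\sqrt p)$. Thus $|\Delta|/|R|^{1/2}=\oP$. By the local limit
theorem, an integer shift with zero sum and length $o(|R|^{1/2})$ changes the
multinomial law by $o(1)$ in total variation. So, up to $o(1)$ in total
variation, the difference of counts is independent of $(x^1,\tilde x)$. This
proves the claim.

\emph{Proof of (\ref{post}).} Under $\Pb_0$, the tables are independent of
$(x,\tilde x)$ given $\tau$. Bayes' formula therefore reads
\[
\Pb(x^1=u\mid\tilde x,C)\propto\Pb(x^1=u\mid\tilde x,\tau)\,\Lambda_u,\qquad
\Lambda_u=\E_0[\Lambda\mid x^1=u,\tilde x,C].
\]
Put $\theta_{(u)}=A\tilde\Phi+r\phi(u)^T$ and
$\Lambda_u^*=\exp\big(\langle\theta_{(u)},H\rangle-\|\theta_{(u)}\|^2/2\big)$.
We work under $\Pb_0$. Since the entries of $H$ are conditionally orthonormal,
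$\ln\Lambda^*_u$ is bounded in probability, and Lemma \ref{lan} and
(\ref{theta}) give $\Lambda=\Lambda^*_{x^1}+\oP$. By uniform integrability,
$\E_0|\Lambda-\min(\Lambda^*_{x^1},L)|$ tends to zero when $N\to\infty$ and then
$L\to\infty$. Taking conditional expectations gives
$\Lambda_{x^1}=\Lambda^*_{x^1}+\oP$. The probabilities (\ref{prior}) are bounded
away from zero in probability, so $\Lambda_u/\Lambda_u^*=1+\oP$ for every $u$.
By uniform integrability again, this also holds under the true law.

Up to a factor independent of $u$,
\[
\Lambda^*_u=\exp\Big(\phi(u)\cdot(H-A\tilde\Phi)^Tr
-\tfrac12\|r\|^2|\phi(u)|^2\Big).
\]
Multiplying by (\ref{prior}) and by the Gaussian likelihood of $y_0$ gives
(\ref{post}).
\end{proof}

\begin{lemma}\label{one}
In the setting of Lemma \ref{field}, let $\sigma\in\{1,\dots,K\}$ be any
function of $C$ and independent noise. Fix $c\in\R$ and put
$Z=\Phi(x)^T(e_1-cw)$. Then
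\[
I(x^1;\sigma)\le I_K(s)+o(1),\qquad
\E\Big[\big|\E[Z\mid\bx,\tau,\sigma]\big|^2\Bigm|\bx\Big]\le G_K(s,c)+\oP,
\]
uniformly in the choice of the function.
\end{lemma}

\begin{proof}
Uniformity follows once the bounds hold for every sequence of functions. By
Markov's inequality, the statements of Lemma \ref{field} hold conditionally on
$\tau$, uniformly on a set of typical types of probability $1-o(1)$. Fix a
sequence of such types.

Given $\bx$, $\tau$ and $x^1$, the other letters of $x$ are uniformly permuted.
The combinatorial central limit theorem \cite{H51} says that a linear
permutation statistic is asymptotically Gaussian if its scores are bounded and
nondegenerate and its largest centered coefficient is negligible compared with
the norm of the centered coefficients. Applied to each direction in $\R^d$, it
shows that $\Phi(x)^Tw$ is asymptotically centered Gaussian with covariance
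$\|w\|^2I$. (If $\|w\|\to0$ this is trivial.) By (\ref{decomp}), the law of
$(x^1,y)$ given $\tau$ converges to that of (\ref{gauss}).

For bounded continuous $h$, equation (\ref{post}) gives
\[
\E[h(y);x^1=u,\sigma=k\mid\tau]=\E[h(y)g_u(y);\sigma=k\mid\tau]+o(1).
\]
So in every weak limit of the law of $(x^1,y,\sigma)$ given $\tau$, the state
$\sigma$ is obtained from $y$ through a $K$-state channel. The same is true
without conditioning on $\tau$, which proves the first bound.

Let $\zeta=\phi(x^1)-c\big(y-\sqrt s\,\phi(x^1)\big)$, and let $\zeta_L$ be its
projection onto the ball of radius $L$. The description of the weak limits
gives
\begin{equation}
\E\big|\E[\zeta_L\mid\tau,\sigma]\big|^2\le G_K(s,c)+O(1/L)+o(1).
\label{annealed}
\end{equation}
Apply Lemma \ref{dec} to $1_{\{\sigma=k\}}$ and to the coordinates of
$\zeta_L1_{\{\sigma=k\}}$, averaged over $\eta$ and the noise. It shows that
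\[
P_k=\Pb(\sigma=k\mid\bx,\tau),\qquad v_k=\E[\zeta_L;\sigma=k\mid\bx,\tau]
\]
are within $\oP$ of their means given $\tau$. The function
$\sum_k|v_k|^2/P_k$ is bounded and uniformly continuous on the set
$|v_k|\le LP_k$, $0\le P_k\le1$. Hence
$\E[\,|\E[\zeta_L\mid\bx,\tau,\sigma]|^2\mid\bx]$ differs by $\oP$ from the left
side of (\ref{annealed}).

Finally, $\zeta=Z-c\lambda z_0+\oP$ by (\ref{decomp}), and
$\E[|Z|^4\mid\bx]\lesssim1$ by Lemma \ref{rep}. So the $L^2$ distance between
$\zeta_L$ and $Z-c\lambda z_0$ is $O(1/L)+o(1)$. The term $z_0$ is independent
of $(\bx,\tau,\sigma)$ and drops out of the conditional expectation. Letting
$L\to\infty$ proves the second bound.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Take any sequence of networks, and suppose that layer $t$ has level at most
$s>0$. By (\ref{M}), $\sum_jM_j\le Lp$ with probability $1-O(1/L)$. The errors
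in (\ref{level}) are bounded by a deterministic null sequence with probability
$1-o(1)$. The preceding lemmas hold for every deterministic sequence with
these properties and typical types, hence uniformly on the corresponding
events of $\cV_t$. We apply them there and let $L\to\infty$ at the end.

Since $\xi_i^{1,t+1}$ is independent of $\cV_t$, Lemma \ref{one} gives,
uniformly in $i$,
\begin{equation}
I(\xi_i^{1,t+1};\sigma_i^{t+1})\le I(\xi_i^{1,t+1};\sigma_i^{t+1}\mid\cV_t)
\le I_K(s)+o(1).
\label{info}
\end{equation}

Let $c$ attain the minimum in (\ref{Psi}), and put $b'=cw$. This vector is
$\cW_t$-measurable and is the same for all neurons of layer $t+1$. It has zero
sum, $\|b'\|_\infty=\oP$ and $\|b'\|^2\le c^2+\oP$. Let $A'$ be the matrix $A$
for layer $t+1$, and let $Z_i$ and $\tau_i'$ be the variables $Z$ and $\tau$
for its $i$th neuron. Then
\[
\|A'(e_1-b')\|^2=\frac1n\sum_i\big|\E[Z_i\mid\cW_t,\tau_i',\sigma_i^{t+1}]\big|^2 .
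\]
Given $\cW_t$, the terms are independent and have bounded second moments.
Their conditional means are bounded, and by Lemma \ref{one} their excess over
$G_K(s,c)$ tends to zero in $L^1$, uniformly in $i$. So the right side is at
most $G_K(s,c)/\alpha+\oP$. Hence layer $t+1$ has level at most $\Psi_K(s)$.

It remains to start the induction, which we do with $b=0$. On any layer,
\[
\|Ae_1\|^2=\frac1n\sum_j\big|\E[\Phi(x_j)^Te_1\mid\cV_t]\big|^2,
\]
and the terms are bounded and independent given $\cW_{t-1}$. On the first
layer their means tend to $\gamma$, because $x_j^1$ has law $\tau_j$ given
$\tau_j$. So this layer has level at most $\gamma/\alpha$, and (\ref{info})
gives the upper bound in (\ref{value}). On every layer the conditional means
are at most $d$, so the level is at most $d/\alpha$. No estimate above depends
on the index of the layer, which may therefore vary with $N$. Starting from
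layer $t-k+1$ gives (\ref{uniform}).
\end{proof}

\section{Critical capacity and flow}

By Theorem \ref{main}, the flow of the optimal network is one-dimensional.
Since $\Psi_K$ is nonincreasing in $\alpha$, we define the critical capacity by
\begin{equation}
\alpha_K=\sup\{\alpha:\ \Psi_K(s)\ge s\ \text{for some }s>0\}.
\end{equation}
For the field (\ref{gauss}), put
\begin{equation}
\varepsilon(s)=\E\big|\phi(\xi)-\E[\phi(\xi)\mid y]\big|^2,\qquad
\delta(s)=d-(1+s)\varepsilon(s).
\end{equation}
The best linear estimate of $\phi(\xi)$ has error $d/(1+s)$. Thus $\delta\ge0$
measures what is gained by nonlinear estimation.

\begin{theorem}\label{cap}
Fix $\pi$ and $K\ge2$. Then $0<\alpha_K<\infty$, and the following hold.

(i) If $\alpha>\alpha_K$, then for every cue
$\lim_{k\to\infty}\limsup_{N\to\infty}\sup_{t\ge k}\cI^t_{N,K}=0$.

(ii) If $\alpha<\alpha_K$, then
$\gamma_c=\alpha\inf\{s>0:\Psi_K(s)\ge s\}$ lies in $(0,d]$, and
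$\lim_{t\to\infty}\lim_{N\to\infty}\cI^t_{N,K}>0$ if and only if
$\gamma\ge\gamma_c$.

(iii) As $K\to\infty$, $\Psi_K$ and $\alpha_K$ increase to
\begin{align}
\Psi_\infty(s)&=\frac1\alpha\Big(d-\varepsilon
-\frac{s\varepsilon^2}{\alpha+d-s\varepsilon}\Big), \label{Psiinf}\\
\alpha_\infty&=\sup_{s>0}\
\frac{(1-s)\delta+\sqrt{(1-s)^2\delta^2+4ds\delta}}{2s}. \label{alphainf}
\end{align}
\end{theorem}

\begin{proof}
By martingale convergence along refining partitions of $\R^d$, $G_K$ increases
to $G_\infty=\E|\E[\phi-cz\mid y]|^2$. The error in estimating $\phi-cz$ from
$y$ is $1+c\sqrt s$ times the error in estimating $\phi$. Therefore
\[
G_\infty(s,c)=d(1+c^2)-(1+c\sqrt s)^2\varepsilon .
\]
By Dini's theorem the convergence is uniform for $c^2\le d/\alpha$. The minimum
of $c^2+G_\infty/\alpha$ is attained at
$c=\sqrt s\,\varepsilon/(\alpha+d-s\varepsilon)$, which gives (\ref{Psiinf}).
Clearing denominators, $\Psi_\infty(s)-s$ has the sign of
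\[
d\delta+(1-s)\delta\alpha-s\alpha^2 .
\]
The nonnegative root in $\alpha$ is the expression in (\ref{alphainf}). Hence
$\alpha_K\le\alpha_\infty$. If $\alpha<\alpha_\infty$, then $\Psi_\infty(s)>s$
for some $s$, and so $\Psi_K(s)>s$ for large $K$. This proves (iii).

Expanding the posterior gives $\varepsilon(s)=d-ds+o(s)$ as $s\to0$. It follows
that $\alpha_\infty\le\sup_s(d-\varepsilon)/s<\infty$, and that
\begin{equation}
\Psi_K(s)\le\Psi_\infty(s)=\frac{d}{\alpha+d}\,s+o(s).
\label{slope}
\end{equation}
By (\ref{primal}), every design with $q>0$ satisfies
\begin{equation}
\alpha_K\ge(m^2/s-\chi^2)/q .
\label{test}
\end{equation}
For large $s$, a two-state channel can decide whether $\xi$ equals a given
letter with an error exponentially small in $s$. With $f$ equal to $\phi$ of
that letter or to $0$, accordingly, $m$ and $q$ have positive limits and $\chi$
is exponentially small. Hence $\alpha_K>0$.

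Since $\Psi_K$ is continuous, bounded and nondecreasing, each orbit converges
monotonically to a fixed point. For $\alpha>\alpha_K$ the only fixed point is
$0$, and (i) follows from (\ref{uniform}). For $\alpha<\alpha_K$, the infimum
in (ii) is positive by (\ref{slope}), is attained, and is at most $d/\alpha$.
An orbit that starts below it decreases to $0$, and an orbit that starts at or
above it never falls below it. This proves (ii).
\end{proof}

The BEG network was designed to retrieve patterns from a vanishingly small
initial mutual information \cite{DK,BV,BET}. Part (ii) shows that, at a fixed
positive loading and with $N\to\infty$ taken before $t\to\infty$, no local
layered network can do this. By (\ref{slope}), the signal-to-noise ratio of a
weak cue decays geometrically. The best possible basin of attraction depends
on the cue only through $\gamma$.

The minimizer found above also identifies the optimal neuron. In the limit
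$K\to\infty$ its output is proportional to
\begin{equation}
(\alpha+d)\,\E[\phi(\xi)\mid y]-\sqrt s\,\varepsilon(s)\,y .
\end{equation}
The linear term cancels part of the crosstalk inherited from earlier layers.
For unbiased binary patterns this is a slanted sigmoid, as in \cite{MR}. In
that case a rough numerical evaluation of (\ref{alphainf}) gives
$\alpha_\infty\approx0.33$, against $0.269$ for sign neurons \cite{DKM}.

We now return to $Q=K=3$, beginning with uniform patterns, $a=2/3$. The three
vectors (\ref{phi}) form an equilateral triangle with $|\phi|^2=2$ and side
$\sqrt6$. Let $\sigma$ be the letter that maximizes $y\cdot\phi(\sigma)$, and
take $f=\phi$ and $s=2$. Write $T$ for the upper tail of the standard normal
law. The mean of $y$ is at distance $\sqrt3$ from the two nearest decision
boundaries, so
\[
\Pb(\sigma\ne\xi)\le2T(\sqrt3)<0.0833,\qquad
m=2-3\Pb(\sigma\ne\xi)>1.75,\qquad q=2 .
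\]
By Gaussian integration by parts, $\chi$ is $\sqrt6$ times the integral of the
density of $y$ along the three boundary rays:
\[
\chi=\sqrt{3/\pi}\,\big[2e^{-3/2}(1-T(1))+T(2)\big]<0.39 .
\]
Now (\ref{primal}) gives $\Psi_3(2)\ge2$ for all $\alpha\le0.68$, so that
$\alpha_3\ge0.68$. For orientation, the capacity quoted in \cite{BET} is
$\alpha\approx0.119$ at $a\approx0.676$. That value is for temperature $0.4$
and two couplings per connection, whereas we use four.

The two additional couplings also make a qualitative difference. Suppose that
the cue reveals only $\xi^2$, that is, the positions of the active sites.
Reversing the sign of pattern $1$ on all layers changes neither this cue nor
the BEG couplings. So a BEG neuron has no information about the sign, at any
depth and temperature. For $a=2/3$ its mutual information is at most the
entropy of $\xi^2$, which is below $0.64$. However, this cue has $\gamma=1$.
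For $\alpha\le1/2$ we have $s_1\ge2$, and hence $s_t\ge2$ for all $t$. At any
fixed depth, the construction of Section 3 then gives a three-state network
that reproduces the pattern, signs included, with an error rate below $0.09$.
By Fano's inequality its mutual information exceeds $0.73$. More generally,
the optimal field carries both coordinates of (\ref{phi}) with the same
signal-to-noise ratio, so it has no analogue of the pattern-fluctuation
retrieval phase.

Finally, consider the information content $\alpha I$. Since $I_K(s)\le ds/2$
and $s_t\le d/\alpha$, it is at most $d^2/2$ in the limit $N\to\infty$ at fixed
$\pi$. For $Q=K=3$ this is $2$ nats per connection, and the constant is sharp
when $a\to0$ after $N\to\infty$ and $t\to\infty$. To see this, fix
$\epsilon\in(0,1)$ and put $s=(1+\epsilon)a\ln(1/a)$ and
$\alpha=(2-\epsilon)/s$. Let $\sigma=\pm1$ when the component of $y$ along
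$\phi(\pm1)$ exceeds $\sqrt{(2+\epsilon)\ln(1/a)}$, choosing arbitrarily if both
do, and let $\sigma=0$ otherwise. Since $|\phi(\pm1)|^2=2/a-1$ and distinct
vectors $\phi$ have inner product $-1$, we get $\Pb(\sigma\ne\xi)=o(a)$. With
$f=\phi$ it follows that $m,q\to2$ and $\chi\to0$, so $\Psi_3(s)\ge s$ for
small $a$. A perfect cue then gives $s_t\ge s$ for all $t$. Fano's inequality
gives $\alpha I_3(s)\ge(2-\epsilon)/(1+\epsilon)-o(1)$, and $\epsilon$ is
arbitrary.

\section{Concluding remarks}

We have determined the largest mutual information that a wide layered network
with local, order-independent learning and $K$-state neurons can retain at a
given depth. Neither nonlinear learning rules nor nonlinear combinations of
the synaptic inputs improve on Hebbian couplings with linear summation. The
improvements that are possible come from using all $(Q-1)^2$ Hebbian couplings
and from a neuron response that balances its own accuracy against the
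crosstalk it passes on.

The results have a definite scope. The pattern distribution and $K$ are fixed
as $N\to\infty$, so very sparse patterns with coincidence counts of order one
are not covered, and nonlinear rules may well be better there. Learning that
uses the errors of the network, such as the perceptron rule, is not local in
our sense. The upper bound (\ref{uniform}) is uniform in the depth, but
attainability and the threshold $\gamma_c$ are proved with $N\to\infty$ taken
first. It remains open to find the corresponding optimum for recurrent
networks, where the same synapses are used at every step.

\begin{thebibliography}{99}
\bibitem{DKM} E. Domany, W. Kinzel and R. Meir, J. Phys. A {\bf 22}, 2081
(1989).
\bibitem{DK} D. R. Carreta Dominguez and E. Korutcheva, Phys. Rev. E {\bf 62},
2620 (2000).
\bibitem{BV} D. Boll\'e and T. Verbeiren, Phys. Lett. A {\bf 297}, 156 (2002).
\bibitem{BET} D. Boll\'e, R. Erichsen Jr. and W. K. Theumann, {\it A layered
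neural network with three-state neurons optimizing the mutual information},
cond-mat/0305587.
\bibitem{DW} P. Dayan and D. J. Willshaw, Biol. Cybern. {\bf 65}, 253 (1991).
\bibitem{Kn} A. Knoblauch, Neural Comput. {\bf 23}, 1393 (2011).
\bibitem{LKRH} A. Lansner, A. Knoblauch, N. B. Ravichandran and P. Herman,
arXiv:2605.01074.
\bibitem{MR} I. Meilijson and E. Ruppin, Network {\bf 5}, 277 (1994).
\bibitem{BM} D. Boll\'e and G. Massolo, {\it Thresholds in layered neural
networks with variable activity}, cond-mat/9909443.
\bibitem{SDL} C. Savin, P. Dayan and M. Lengyel, Adv. Neural Inf. Process.
Syst. {\bf 26}, 288 (2013).
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu, {\it The estimation error
of general first order methods}, Proc. 33rd Conference on Learning Theory
(2020).
\bibitem{Ka} I. Kanter, Phys. Rev. A {\bf 37}, 2739 (1988).
\bibitem{SKC} G. M. Shim, D. Kim and M. Y. Choi, Phys. Rev. A {\bf 45}, 1238
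(1992).
\bibitem{FH} W. Fulton and J. Harris, {\it Representation Theory: A First
Course} (Springer, New York 1991).
\bibitem{H63} W. Hoeffding, J. Amer. Statist. Assoc. {\bf 58}, 13 (1963).
\bibitem{LY} L. Le Cam and G. L. Yang, {\it Asymptotics in Statistics}, 2nd
ed. (Springer, New York 2000).
\bibitem{Wi} H. S. Witsenhausen, SIAM J. Appl. Math. {\bf 28}, 100 (1975).
\bibitem{H51} W. Hoeffding, Ann. Math. Statist. {\bf 22}, 558 (1951).
\end{thebibliography}
\end{document}
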